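\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\IoU}{IoU}
\DeclareMathOperator{\mIoU}{mIoU}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\FP}{\mathrm{FP}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\title{Area-aware Margin Calibration:\\ Tight IoU Guarantees for Segmenting Small Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Segmentation models are judged by their Intersection-over-Union (IoU) on unseen images. Li, Yu and Zhang bounded the mean IoU (mIoU) from below by an empirical margin score minus an error term. With $N$ training images, normalized model complexity $D$, and a class covering a small fraction $p$ of the pixels, their error is of order $\sqrt{D/(Np^2)}$. We reduce it to $\sqrt{D\log(e/p)/(Np)}$, for arbitrary hypothesis classes and arbitrary dependence among the pixels of an image. We then show that erasing oversized predicted masks reduces it further to $\sqrt{aD\log(e/p)/(Np)}$, where $a$ is the largest area the class can occupy, for every model with empirical score at least $1/4$. When $a=O(p)$, the number of images required grows as $\log(1/p)$ instead of $p^{-2}$. A matching lower bound shows that both rates are exact up to constants, including the logarithm.
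\end{abstract}

\section{Introduction}

Many targets in medical image segmentation are small. A gland or a lesion may be visible in every scan and still cover only one pixel in a thousand. Pixel accuracy says little in this situation, so results are reported as IoU scores, and one would like to know how far the IoU on new images can fall below its value on the training set.

Li, Yu and Zhang \cite[Theorem 1]{li} answered this question with a margin bound. Each class $k$ receives two margin-offsets, one for false negatives and one for false positives. These define an empirical score $\overline{\mIoU}$, and the theorem states that $\mIoU\ge\overline{\mIoU}-\epsilon$ with high probability. For a class of pixel frequency $p_k$, the bound is informative only once the number $N$ of images exceeds $p_k^{-2}$. Relative deviation bounds for independent examples suggest that about $1/p_k$ images might suffice. Even this is discouraging for a small structure, given that every image displays it.

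The obstacle is the false positives. A model can be accurate on all training images and yet paint a large area in a rare unseen image. One such image outweighs about $1/p_k$ correct masks. Such failures are easy to recognize without labels, because the predicted mask is far too large. It is less clear that removing them helps a uniform bound, since the model can still place a small false mask anywhere in the image.

In this paper, we prove a margin bound that accounts for the areas of the true and predicted masks. It uses the same empirical score as \cite{li} and has three consequences: (1) for the unmodified predictor, the factor $1/p_k$ in the error becomes $\sqrt{\log(e/p_k)/p_k}$, and the error shrinks further as the empirical score approaches one; (2) if oversized masks are erased, the effective sample size rises from $Np_k$ to $Np_k/a_k$, where $a_k$ is the largest area of the class, so that pixel imbalance alone costs only a logarithm; (3) both statements are tight for rare classes, jointly in the sample size, frequencies, areas, complexities and all the margin-offsets. No term depends on the image resolution.

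\section{Related work}

The closest result is the theorem of \cite{li}, which appears in the same form in the journal version \cite{yu}. It builds on the class-dependent margins of Cao et al.\ \cite{cao}, a line continued in \cite{balancing}. For independent examples and VC classes, Aghbalou et al.\ \cite{aghbalou} bound the balanced risk with $Np$ as the effective sample size. Surrogate losses for linear-fractional metrics, including IoU, are analyzed in \cite{mao,mohrizhong}; like those papers, we linearize the ratio. Generalization bounds specific to segmentation are also known for the AUC \cite{aucseg} and for size-invariant losses \cite{sizeinv}.

For independent examples and general hypothesis classes, relative deviation margin bounds were given in \cite{srebro,cms}. In terms of worst-case Rademacher complexity, they multiply the squared complexity by a factor of order $\log^3N$. Larsen and Schalburg \cite{larsen} obtained the exact logarithm for halfspaces, matching the lower bound of \cite{gronlund}. Applied to one random pixel per image, all these bounds need $Np\gg1$ to say anything about IoU. Our bound has the exact logarithm for general classes and dependent pixels, and with the area filter it remains informative when $Np\ll1$. A related phenomenon is the logarithmic dependence on bag size in multiple-instance learning \cite{sabato}. Prior knowledge of object size is itself a familiar tool in segmentation \cite{kervadec}.

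Our upper bound uses Maurey's sampling argument \cite{pisier} to approximate error regions from the inside. The approximants are a weighted analogue of the Mnets of Mustafa and Ray \cite{mnets}, and the idea of iterating such a construction on the uncovered part appears in \cite{dutta}. Our lower bound hides errors in under-sampled cells, as in \cite{auer,gronlund}.

\section{Our method}

\subsection{Problem setup and notations}

A labelled image $Z=(\mathbf x,\mathbf y)$ has $m$ pixels. Its labels lie in a finite set $\mathcal L$ with $|\mathcal L|\ge2$, which contains the scored classes $1,\dots,c$ and possibly an unscored background $0$. The training images $Z_1,\dots,Z_N$ are i.i.d. Nothing is assumed about the dependence within an image. A model $\theta\in\Theta$ gives a score $\theta_{ij}(\mathbf x)$ to label $j$ at pixel $i$, and predicts a label $\hat y_i$ of highest score. We take $\Theta$ countable to avoid questions of measurability.

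Let $\Omega$ be the set of pixels $\omega=(Z,i)$. For a function $g$ on $\Omega$, write
\[
g[Z]=\frac1m\sum_{i=1}^m g(Z,i),\qquad Pg=\E\, g[Z],\qquad P_Ng=\frac1N\sum_{j=1}^Ng[Z_j].
\]
Thus $P$ is the law of a uniform pixel of a random image. The \emph{area} of a set of pixels in an image is its size divided by $m$. Let $p_k=P\,\I(y=k)>0$ and $\hat p_k=P_N\I(y=k)$. Let $a_k\le1$ be an almost sure upper bound on the area of class $k$. The choice $a_k=1$ is always valid.

The \textbf{area filter} with thresholds $b_k\in(0,1]$ erases the mask $\{i:\hat y_i=k\}$ whenever its area exceeds $b_k$. Erased pixels are assigned to no scored class. If $\TP_k^b$ and $\FP_k^b$ are the true and false positive areas after filtering, we set
\[
\IoU_k^b(\theta)=\frac{\E\,\TP_k^b}{p_k+\E\,\FP_k^b},\qquad \mIoU^b(\theta)=\frac1c\sum_{k=1}^c\IoU^b_k(\theta).
\]
When all $b_k=1$, nothing is erased and this is the usual mIoU over the data distribution.

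\subsection{Theoretical motivation}

We use the empirical score of \cite{li}. The margin of class $k$ is $\lambda_k^\theta(Z,i)=\theta_{ik}(\mathbf x)-\max_{j\ne k}\theta_{ij}(\mathbf x)$. For margin-offsets $\rho_{k0},\rho_{0k}>0$ and $\phi_\rho(\lambda)=\min(1,\max(0,1-\lambda/\rho))$, let
\[
\ell_{k0}=P_N\big(\I(y=k)\phi_{\rho_{k0}}(\lambda_k^\theta)\big),\quad
\ell_{0k}=P_N\big(\I(y\ne k)\phi_{\rho_{0k}}(-\lambda_k^\theta)\big),\quad
\overline{\IoU}_k(\theta)=\frac{\hat p_k-\ell_{k0}}{\hat p_k+\ell_{0k}},
\]
with $0/0=1$. Let $\overline{\mIoU}$ be the average over $k$. This score does not involve the filter.

In \cite{li}, the Rademacher complexity on $t$ pixels is assumed to scale as $\sqrt{C/t}$. We make this precise in the worst-case sense. A class $\mathcal F$ of functions on $\Omega$ has \textbf{complexity at most $C$} if
\begin{equation}\label{eq:complexity}
\E_\sigma\sup_{f\in\mathcal F}\sum_{i=1}^t\sigma_if(\omega_i)\le\sqrt{Ct}
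\qquad\text{for all }t\le N\text{ and }\omega_1,\dots,\omega_t\in\Omega,
\end{equation}
where the $\sigma_i$ are independent uniform signs and the pixels may repeat. Suppose that $\{\lambda_k^\theta:\theta\in\Theta\}$ has complexity at most $C_k$, and put
\[
D_{k0}=\max(1,C_k/\rho_{k0}^2),\qquad D_{0k}=\max(1,C_k/\rho_{0k}^2).
\]
If the scores of each label have complexity at most $C$, one can take $C_k=|\mathcal L|^2C$, because Rademacher complexity is subadditive under sums and maxima \cite[Lemma 9.1]{mohri}. This corresponds to the factor $c$ in \cite{li}. Any sharper estimate of $C_k$ can be used instead.

Finally, fix levels $r_k\in(0,1]$ and consider the sample-dependent set
\[
\Theta_r=\{\theta\in\Theta:\overline{\IoU}_k(\theta)\ge1-r_k\text{ for all }k\}.
\]
We call $(r_k,b_k)$ \textbf{admissible} if $b_k=1$ or $(1-r_k)(b_k-a_k)\ge2a_k$. In both cases $b_k\ge a_k$. The setting of \cite{li} is $r_k=b_k=1$, where $\Theta_r=\Theta$. Another admissible choice is $r_k=3/4$ with $b_k=\min(1,9a_k)$.

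\begin{theorem}\label{thm:upper}
There is an absolute constant $K$ with the following property. Fix the margin-offsets and admissible pairs $(r_k,b_k)$, and define
\begin{align*}
\Delta_k(u)&=\frac{1}{Np_k}\Big(a_kD_{k0}\log\frac e{r_k}+b_kD_{0k}\log\frac{e}{r_kp_k}+b_ku\Big),\\
\epsilon_k(u)&=\min\Big\{1,\ \sqrt{r_k\Delta_k(u)}+\Delta_k(u)\Big\}.
\end{align*}
For any $\eta\in(0,1)$, with probability at least $1-\eta$, every $\theta\in\Theta_r$ satisfies
\[
\mIoU^b(\theta)\ \ge\ \overline{\mIoU}(\theta)-\frac Kc\sum_{k=1}^c\epsilon_k\Big(\log\frac3\eta\Big).
\]
\end{theorem}

The proof uses three lemmas. In all of them, $b\in(0,1]$ is fixed and $\mathcal F$ is a countable class of functions $\Omega\to[0,1]$ with complexity at most $D$, where $D\ge1$. For a weight $V:\Omega\to[0,1]$, define
\[
M_V(f)=\E\min\big\{b,\ (V\,\I(f=1))[Z]\big\}.
\]
This is the mass of the errors of $f$, truncated at $b$ in each image. A \emph{$\delta$-patch} is a function $W:\Omega\to[0,1]$ with $PW=\delta$ and $W[Z]\le b$ for all $Z$. We show that a short list of patches detects every error region, and that the loss concentrates on each patch. We then exhaust $M_V(f)$ by patches of geometrically decreasing mass.

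\begin{lemma}\label{lem:list}
Suppose $t=\lceil64D\rceil\le N$, $PV\le q$ and $0<\delta\le q$. There is a set $\mathcal N(V,\delta)$ of at most $2(q/\delta)^t$ $\delta$-patches $W\le V$ such that every $f\in\mathcal F$ with $M_V(f)\ge\delta$ has $P(Wf)\ge\delta/2$ for some $W\in\mathcal N(V,\delta)$.
\end{lemma}

\begin{proof}
Consider only those $f$ with $M_V(f)\ge\delta$. In each image where $V\I(f=1)$ has average above $b$, scale it down to average $b$. Then multiply the whole function by $\delta/M_V(f)$. This gives a $\delta$-patch $W_f\le V\I(f=1)$. Let $\mu_f$ be the probability measure with density $W_f/\delta$ with respect to $P$. Let $E_f\subseteq\Omega^t$ be the set of tuples with $f(\omega_1)=\dots=f(\omega_t)=1$ and
\[
\Phi_f:=\sup_{g\in\mathcal F}\Big(\frac1t\sum_{i=1}^tg(\omega_i)-\mu_fg\Big)\le\frac12 .
\]
Under $\mu_f^{\otimes t}$ the first condition holds almost surely, and taking $g=f$ shows $\Phi_f\ge0$. Symmetrization and \eqref{eq:complexity} give $\E\Phi_f\le2\sqrt{D/t}\le1/4$. Hence $\mu_f^{\otimes t}(E_f)\ge1/2$ by Markov's inequality.

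Let $\pi$ have density $V$ with respect to $P$. Since $\pi\ge\delta\mu_f$, we have $\pi^{\otimes t}(E_f)\ge\delta^t/2$, whereas $\pi^{\otimes t}(\Omega^t)\le q^t$. So at most $2(q/\delta)^t$ of the sets $E_f$ can be pairwise disjoint. Choose a maximal disjoint collection, and let $\mathcal N(V,\delta)$ consist of the corresponding patches. Every $E_f$ meets a chosen $E_{f'}$. On a common tuple, $f$ has average $1$ and $\Phi_{f'}\le1/2$. Therefore $\mu_{f'}f\ge1/2$, that is, $P(W_{f'}f)\ge\delta/2$.
\end{proof}

\begin{lemma}\label{lem:patch}
For a fixed $\delta$-patch $W$ and $u>0$, with probability at least $1-e^{-u}$,
\[
S:=\sup_{f\in\mathcal F}(P-P_N)(Wf)\le5\sqrt{b\delta(D+u)/N}.
\]
\end{lemma}

\begin{proof}
Given the images, draw independently for each $j$ a variable $\xi_j\in\{0,1\}$ with mean $W[Z_j]/b$, and a pixel $\omega_j$ of $Z_j$ with probability proportional to $W$ (any pixel if $W[Z_j]=0$). Then $(Wf)[Z_j]=b\,\E[\xi_jf(\omega_j)\mid Z_j]$. Symmetrization, Jensen's inequality and \eqref{eq:complexity} give
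\[
\E S\le\frac{2b}N\,\E\sup_f\sum_{j}\sigma_j\xi_jf(\omega_j)\le\frac{2b}N\,\E\sqrt{D\textstyle\sum_j\xi_j}\le2\sqrt{Db\delta/N}.
\]
Bousquet's inequality \cite[Theorem 2.3]{bousquet} concerns a countable supremum $S$ of averages of $N$ i.i.d.\ centered variables that are bounded \emph{above} by $\delta$ and have variance at most $v$. It states that, with probability at least $1-e^{-u}$,
\[
S\le\E S+\sqrt{2u(v+2\delta\,\E S)/N}+\delta u/(3N).
\]
The variables $P(Wf)-(Wf)[Z_j]$ meet these conditions with $v=b\delta$. So $S\le2\E S+\sqrt{2b\delta u/N}+4\delta u/(3N)$. Note that $\delta\le b$. If $u\le N$, this yields $S\le(4\sqrt D+3\sqrt u)\sqrt{b\delta/N}$, and the Cauchy--Schwarz inequality gives the claim. If $u>N$, the claim follows from $S\le\delta\le\sqrt{b\delta}$.
\end{proof}

\begin{lemma}\label{lem:dev}
There is an absolute constant $K_0$ such that the following holds. Let $PV\le q$, $0<s\le q$, $u>0$ and $\Gamma=b(D\log(eq/s)+u)/N$. With probability at least $1-e^{-u}$, every $f\in\mathcal F$ satisfies
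\[
M_V(f)-P_N(Vf)\le K_0\sqrt{(P_N(Vf)+s)\Gamma}+K_0^2\Gamma .
\]
\end{lemma}

\begin{proof}
Write $M=M_V(f)\le\min(b,q)$. We may assume $M>0$, and we put $\Lambda=\log(eq/M)\ge1$. We first show that, with the stated probability, for all such $f$,
\begin{equation}\label{eq:relative}
M-P_N(Vf)\le K_0\sqrt{bM(D\Lambda+u)/N}.
\end{equation}
Let $t=\lceil64D\rceil\le65D$. If $t>N$, then $M\le\sqrt{bM}\le\sqrt{65bMD/N}$ and \eqref{eq:relative} holds. So let $t\le N$.

\emph{Decomposition.} Put $\delta_l=q(2/3)^l$, and let $l_0\ge0$ satisfy $\delta_{l_0}\le M<\frac32\delta_{l_0}$. We choose $W_{l_0},W_{l_0+1},\dots$ in turn. Set
\[
V_l=V-\sum_{l_0\le i<l}W_i,\qquad R_l=M-\sum_{l_0\le i<l}P(W_if).
\]
We maintain $V_l\ge0$ and $R_l<\frac32\delta_l$, which hold for $l=l_0$. If $R_l<\delta_l$, take $W_l=0$. Otherwise, the inequality $\min(b,x-y)\ge\min(b,x)-y$ for $y\ge0$ gives
\[
M_{V_l}(f)\ge M-\sum_{l_0\le i<l}P(W_i\I(f=1))\ge R_l\ge\delta_l .
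\]
By Lemma~\ref{lem:list} we can then take $W_l\in\mathcal N(V_l,\delta_l)$ with $P(W_lf)\ge\delta_l/2$. In both cases $V_{l+1}\ge0$ and $R_{l+1}<\delta_l=\frac32\delta_{l+1}$.

\emph{Union bound.} The lists $\mathcal N(\cdot,\cdot)$ are fixed in advance and do not depend on the sample. Given $l_0$ and the earlier choices, $W_l$ has at most $3(3/2)^{lt}$ possible values. So, given $l_0$, the function $W_{l_0+j}$ lies in a deterministic set of size at most $\big(3(3/2)^{(l_0+j)t}\big)^{j+1}$. Apply Lemma~\ref{lem:patch} to each nonzero member of this set, with
\[
u_{l_0,j}=u+(j+1)\big(\log3+(l_0+j)t\log\tfrac32\big)+(l_0+j+2)\log2 .
\]
The total failure probability is at most $e^{-u}\sum_{l_0,j\ge0}2^{-l_0-j-2}=e^{-u}$.

\emph{Summation.} For the value of $l_0$ belonging to $f$ we have $l_0\log\frac32\le\Lambda$, and hence $D+u_{l_0,j}\le71(j+1)^2(D\Lambda+u)$. Since $V\ge\sum_iW_i$ and $f\ge0$, for every $l\ge l_0$,
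\begin{align*}
M-P_N(Vf)&\le R_l+\sum_{l_0\le i<l}(P-P_N)(W_if)\\
&\le\tfrac32\delta_l+5\sqrt{71\,bM(D\Lambda+u)/N}\ \sum_{j\ge0}(j+1)(2/3)^{j/2}.
\end{align*}
The series converges. Letting $l\to\infty$ proves \eqref{eq:relative}.

The function $x\log(eq/x)$ increases on $(0,q]$, and $\log(eq/x)$ decreases. So the right side of \eqref{eq:relative} is at most $K_0\sqrt{\max(M,s)\Gamma}$. If $y=M-P_N(Vf)$ is positive, then $y^2\le K_0^2\Gamma(y+P_N(Vf)+s)$. Solving for $y$ gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $G_k$ be the supremum of $(\overline{\IoU}_k(\theta)-\IoU_k^b(\theta))_+$ over all $\theta$ with $\overline{\IoU}_k(\theta)\ge1-r_k$, or zero if there is no such $\theta$. We first prove that, for an absolute constant $K_1\ge1$,
\begin{equation}\label{eq:class}
\Pr\big(G_k>K_1\epsilon_k(u)\big)\le3e^{-u}\qquad\text{for all }u>0.
\end{equation}
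Drop the index $k$ where possible and write $\Delta=\Delta_k(u)$. Since $G_k\le1$, we may assume $\Delta\le1$.

\emph{A truncated IoU.} Let $\TP$ and $\FP$ be the true and false positive areas before filtering. Put
\[
A=p-\E\,\TP,\qquad B=\E\min(b,\FP),\qquad I=\frac{p-A}{p+B},\qquad J=\overline{\IoU}_k(\theta)\ge1-r.
\]
The definition of $J$ gives $\ell_{k0}+J\ell_{0k}=(1-J)\hat p$, also in the case $0/0$. Hence $\ell_{k0}\le r\hat p$, $J\ell_{0k}\le r\hat p$, and
\begin{equation}\label{eq:linear}
(J-I)(p+B)=(A-\ell_{k0})+J(B-\ell_{0k})+(1-J)(\hat p-p).
\end{equation}
The area of class $k$ lies in $[0,a]$ and has variance at most $ap$. By Bernstein's inequality, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:bernstein}
\hat p-p\le\sqrt{2apu/N}+au/N .
\end{equation}
The right side is at most $p(\sqrt{2\Delta}+\Delta)$, so in particular $\hat p\le4p$.

By the contraction lemma \cite[Lemma 5.7]{mohri}, the classes $\{\phi_{\rho_{k0}}(\lambda^\theta_k)\}$ and $\{\phi_{\rho_{0k}}(-\lambda^\theta_k)\}$ have complexity at most $D_{k0}$ and $D_{0k}$. Apply Lemma~\ref{lem:dev} to each with $s=rp$. For the first, use $V=\I(y=k)$, $q=p$ and truncation level $a$. A false negative has $\lambda_k^\theta\le0$ and the truncation is inactive, so $M_V(f)\ge A$. For the second, use $V=\I(y\ne k)$, $q=1$ and truncation level $b$. A false positive has $\lambda_k^\theta\ge0$, so $M_V(f)\ge B$. In both cases $\Gamma\le p\Delta$. As $J\le1$, outside two further events of probability at most $e^{-u}$ each,
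\[
\max\big\{A-\ell_{k0},\ J(B-\ell_{0k})\big\}\le p\big(K_0\sqrt{5r\Delta}+K_0^2\Delta\big)
\]
for all the models considered. By \eqref{eq:linear}, $(J-I)_+$ is at most an absolute constant times $\sqrt{r\Delta}+\Delta$.

\emph{The filter.} To obtain \eqref{eq:class}, it remains to show that $J-\IoU^b_k\le2(J-I)_+$. If $b=1$, then $\IoU^b_k=I$. Otherwise let $J_0=a/(b-a)$, so that $J\ge2J_0$ by admissibility. If $I<J_0$, then $J-\IoU_k^b\le J\le2(J-I)$. If $I\ge J_0$, then almost every image satisfies
\[
\TP^b-I\cdot\FP^b\ge\TP-I\min(b,\FP).
\]
Indeed, the two sides agree when the mask is kept. When it is erased, the left side is zero, and $\FP>b-a$ makes the right side at most $a-I(b-a)\le0$. The right side has expectation $Ip$, so $\IoU^b_k\ge I$. This proves \eqref{eq:class}.

\emph{Averaging over classes.} Let $u=\log(3/\eta)\ge1$. For $v\ge0$ we have $\epsilon_k(u+v)\le(1+v)\epsilon_k(u)$. Integrating \eqref{eq:class} gives
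\[
\E\big(G_k-K_1\epsilon_k(u)\big)_+\le K_1\epsilon_k(u)\int_0^\infty3e^{-u-v}\,dv=\eta K_1\epsilon_k(u).
\]
Sum over $k$ and apply Markov's inequality. With probability at least $1-\eta$, we get $\sum_kG_k\le2K_1\sum_k\epsilon_k(u)$.
\end{proof}

The theorem also indicates how to divide a margin budget. Suppose that $\eta$ is fixed, the offsets of class $k$ are at most $\sqrt{C_k}$, and $\Delta_k(0)\le r_k$. Since $\Delta_k(u)\le(1+u)\Delta_k(0)$, the error term is then within a constant factor of
\begin{equation}\label{eq:budget}
\frac1c\sum_{k=1}^c\Big(\frac{\alpha_k}{\rho_{k0}}+\frac{\beta_k}{\rho_{0k}}\Big),\qquad
\alpha_k=\sqrt{\frac{r_ka_kC_k}{Np_k}\log\frac e{r_k}},\quad
\beta_k=\sqrt{\frac{r_kb_kC_k}{Np_k}\log\frac e{r_kp_k}} .
\end{equation}

\begin{corollary}\label{cor:offsets}
Subject to $\sum_k(\rho_{k0}+\rho_{0k})=\tau$, the expression \eqref{eq:budget} is minimized by $\rho_{k0}\propto\sqrt{\alpha_k}$ and $\rho_{0k}\propto\sqrt{\beta_k}$, with a common constant of proportionality.
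\end{corollary}

\begin{proof}
By the Cauchy--Schwarz inequality, $\tau\sum_k(\alpha_k/\rho_{k0}+\beta_k/\rho_{0k})\ge\big(\sum_k(\sqrt{\alpha_k}+\sqrt{\beta_k})\big)^2$, with equality for these offsets.
\end{proof}

For $r_k=b_k=1$ and equal complexities, this gives $\rho_{0k}\propto(\log(e/p_k)/p_k)^{1/4}$, whereas the bound of \cite{li} leads to $\rho_{0k}\propto\sqrt{1-p_k}/p_k$. The exponent $1/4$ agrees with the one found in \cite{cao} for the balanced error.

\subsection{A practical implementation}

The training loss of \cite{li} can be kept, with the offsets of Corollary~\ref{cor:offsets}. The filter acts only at prediction time and needs one pass over the predicted labels.

We have not assumed $p_k=\hat p_k$, but the observed frequencies can be used in the bound. By \eqref{eq:bernstein}, with probability at least $1-\eta$, all classes satisfy $\hat p_k\le2p_k+2a_k\log(c/\eta)/N$. On this event, $N\hat p_k\ge4a_k\log(c/\eta)$ implies $p_k\ge\hat p_k/4$. Since $\epsilon_k$ is nonincreasing in $p_k$, we may then replace $p_k$ by $\hat p_k/4$, at confidence $1-2\eta$.

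\section{Tightness and analysis}

We now show that the error term cannot be reduced.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\kappa>0$ with the following property. Take any $N,c\ge1$, any margin-offsets, any $C_k\ge4\max(\rho_{k0},\rho_{0k})^2$, any $0<p_k\le a_k\le1$ and any admissible pairs $(r_k,b_k)$. Suppose that $m/2$, $ma_k$ and $mb_k$ are integers, that $\sum_kp_k\le1/4$, and that $\sum_k\sqrt{p_k}\le1$. Then there are a distribution with labels $\{0,\dots,c\}$ and a finite class $\Theta$, with these parameters, such that with probability at least $1/64$ some $\theta\in\Theta_r$ satisfies
\[
\mIoU^b(\theta)\le\overline{\mIoU}(\theta)-\frac\kappa c\sum_{k=1}^c\min\Big\{r_k,\sqrt{r_k\Delta_k(0)}\Big\}.
\]
\end{theorem}

For fixed $\eta<1/64$, this matches Theorem~\ref{thm:upper} up to a constant whenever each class has $r_k=1$ or $\Delta_k(0)\le r_k$. In particular, for $r_k=b_k=1$ the two bounds match at every sample size.

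\subsection{A hard dataset}

Let $T_0=\lceil e^{54}\rceil$. Take positive integers $d,T_1,T_2$ with $T_1\ge T_0$, and put $L=\log(T_1T_2)$. Give each image an independent uniform \emph{group} in $\{1,\dots,d\}$. For each of $T_2$ \emph{slots}, also give it an independent uniform \emph{mark} in $\{1,\dots,T_1\}$. A \emph{selection} chooses one slot and one mark for each group. It \emph{hits} an image if the image carries the mark chosen for its group in the slot chosen for its group. A fixed selection hits each image with probability $1/T_1$.

\begin{lemma}\label{lem:bins}
Let $\gamma(x)=\min\{1/2,\sqrt{dT_1L/(18x)}\}$. Among $Q\ge1$ images, with probability at least $1/16$, some selection hits at most $(1-\gamma(Q)/16)\,Q/T_1$ images.
\end{lemma}

\begin{proof}
Let $\psi(\mu)=\min\{\mu/2,\sqrt{\mu L/18}\}$. Condition on the group sizes $Q_g$. In group $g$, the number $X$ of hits of a given slot and mark is binomial with mean $\mu=Q_g/T_1$. We claim that $\Pr(X\le\mu-\psi(\mu))\ge e^{-L/2}$. If $\mu<2L/9$, this follows from $\Pr(X=0)\ge e^{-2\mu}$. Otherwise we use the reverse Chernoff bound of Klein and Young \cite{klein}: for success probability at most $1/2$, $0<\zeta\le1/2$ and $\zeta^2\mu\ge3$, one has $\Pr(X\le(1-\zeta)\mu)\ge e^{-9\zeta^2\mu}$. Taking $\zeta^2=L/(18\mu)$ proves the claim.

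The counts within a slot are multinomial, hence negatively associated \cite{joag}, and different slots are independent. So all $e^L$ counts exceed $\mu-\psi(\mu)$ with probability at most $(1-e^{-L/2})^{e^L}\le1/2$. Let $Y$ be the sum of $\psi(Q_g/T_1)$ over the groups where this does not happen. The smallest count in a group never exceeds its mean $\mu$, so the best selection has at most $Q/T_1-Y$ hits.

By concavity, $Y\le Y_0:=d\,\psi(Q/(dT_1))=\gamma(Q)Q/T_1$. Also $\psi(Q_1/T_1)=\gamma(dQ_1)Q_1/T_1$. Size-biasing the binomial variable $Q_1$ therefore gives
\[
\E Y\ge\frac d2\,\E\psi(Q_1/T_1)=\frac Q{2T_1}\,\E\gamma(dQ^*),\qquad Q^*\sim1+\mathrm{Bin}(Q-1,1/d).
\]
With probability at least $1/2$ we have $dQ^*\le4\max(d,Q)$. In that case $\gamma(dQ^*)\ge\gamma(Q)/2$, because $\gamma(4x)\ge\gamma(x)/2$ and $\gamma(d)=1/2$. Thus $\E Y\ge Y_0/8$. Together with $Y\le Y_0$, this gives $\Pr(Y\ge Y_0/16)\ge1/16$.
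\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A \emph{block} of width $w$ and height $h$ is a set of $hm$ pixels that is present in an image with probability $w$. We describe the blocks of class $k$, dropping the index and writing $\Delta=\Delta_k(0)$.

\emph{Blocks.} The class occupies a block of height $h_0=\min(a,1/2)$ and width $w_0=p/h_0\le1$. Its errors will lie in a \emph{test block} of width $w$, made of $T_2$ slots of height $h$.
\begin{itemize}
\item Case 1: $aD_{k0}\log(e/r)\ge bD_{0k}\log(e/(rp))$. The test block is the class block itself. Set $h=h_0$, $w=w_0$, $T_1=\lceil T_0/r\rceil$, $T_2=1$ and $\rho=\rho_{k0}$. Then $h\ge a/2$ and $L\ge\log(e/r)$.
\item Case 2: otherwise. The test block is an additional block of background pixels. Set $\rho=\rho_{0k}$ and
\[
h=\min(b-h_0,\tfrac12),\quad T_1=\Big\lfloor\frac{T_0}r\sqrt{\frac hp}\Big\rfloor,\quad T_2=\Big\lfloor\frac1{\sqrt{2h}}\Big\rfloor,\quad w=\frac{rpT_1}{4T_0h}.
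\]
Admissibility gives $b=1$ or $b\ge3a$, so $h\ge b/2$ and $h\ge h_0\ge p$. Hence $T_1\ge T_0$ and $w\le\frac14\sqrt{p/h}\le1$. The height of the block is $T_2h\le\sqrt{h/2}\le1/2$, and its width times its height is at most $\sqrt p/4$. Also $T_1T_2\ge T_0/(4r\sqrt{2p})$, so $L\ge\frac12\log(e/(rp))$.
\end{itemize}
In both cases put
\[
d=\Big\lfloor\frac{C_k}{4\rho^2}\Big\rfloor\ge\frac{C_k}{8\rho^2},\qquad s=\frac{wh}{T_1},\qquad\nu=\frac{Ns}h,\qquad\gamma_*=\gamma(2Nw)=\min\Big\{\frac12,\sqrt{\frac{dL}{36\nu}}\Big\}.
\]
Then $rp/(4T_0)\le s\le rp/T_0$ and $dLh\ge Np\Delta/64$. It follows that $dL/\nu\ge T_0\Delta/(64r)$, and so
\begin{equation}\label{eq:gain}
s\gamma_*/p\ge\min\{r,\sqrt{r\Delta}\}/(8T_0).
\end{equation}

\emph{The distribution.} Sort the blocks of all classes by decreasing height. Lay them consecutively on $[0,\infty)$ as half-open intervals whose lengths are their widths. Let $H(z)$ be the height at $z$, and zero beyond the last block. Then $H\le1/2$ is nonincreasing and $\int H\le\sum_k(p_k+\sqrt{p_k}/4)\le1/2$. An image draws $U$ uniformly from $[0,1)$ and contains the blocks whose intervals meet $U+\mathbb Z$. Each block is present with the right probability. The blocks fit disjointly in the image, since $\sum_{i\ge0}H(U+i)\le H(U)+\int H\le1$. All remaining pixels are background. Groups and marks are drawn independently for each test block present. The input $\mathbf x$ encodes the blocks, groups and marks, which take finitely many values.

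\emph{The models.} For each class, a model chooses either a selection or nothing. It predicts the true labels, with one exception: when the selection of class $k$ hits an image containing its test block, the labels $k$ and $0$ are exchanged on the selected slot. The predicted label has score $0$. On the test block of class $k$, the other label in $\{0,k\}$ has score $-\rho$. All other scores are $-\rho_{\max}$, where $\rho_{\max}$ is the largest offset.

With these scores, the margin losses equal the indicators of false negatives and false positives, and $\lambda_k^\theta$ depends only on the choice made for class $k$. The mask of class $k$ has area at most $b$, so the filter never acts. Choosing nothing gives $\IoU_k^b=\overline{\IoU}_k=1$. Every selection has expected error area $s$.

Up to a fixed function, $\lambda_k^\theta$ is $\pm2\rho$ times the indicator of the error set. This set is a union of at most one cell per group, where the cells are indexed by group, slot and mark and are pairwise disjoint. Given $t$ pixels, let $t_g$ of them lie in cells of group $g$. The largest absolute Rademacher sum over these cells has expectation at most $\sqrt{t_g}$, as one sees by summing second moments. So the left side of \eqref{eq:complexity} is at most $2\rho\sum_g\sqrt{t_g}\le2\rho\sqrt{dt}\le\sqrt{C_kt}$.

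\emph{The gap for one class.} We claim that, with probability at least $1/32$, some selection has
\begin{equation}\label{eq:gap}
\overline{\IoU}_k-\IoU_k^b\ge s\gamma_*/(128p).
\end{equation}
Such a selection also has $\overline{\IoU}_k\ge\IoU_k^b\ge1-s/p\ge1-r$. Let $Q\sim\mathrm{Bin}(N,w)$ count the training images that contain the test block.

In Case 1, $\IoU_k^b=1-1/T_1$ and $s/p=1/T_1$. With probability at least $1/2$ we have $Q\le2Nw$. If $Q=0$, then $\overline{\IoU}_k=1$. Otherwise Lemma~\ref{lem:bins} gives, with conditional probability at least $1/16$, a selection with $\overline{\IoU}_k\ge1-(1-\gamma_*/16)/T_1$. Either way \eqref{eq:gap} holds.

In Case 2, $\IoU_k^b=p/(p+s)$ and $\overline{\IoU}_k=\hat p/(\hat p+\hat s)$, where $\hat s$ is $h/N$ times the number of hits. A fixed selection has $\nu$ hits on average. If $\nu\le1/2$, it has none with probability at least $1/2$, and then \eqref{eq:gap} holds. If $\nu>1/2$, then $\gamma_*^2\ge1/(9\nu)$, while $Nw$ and $Nw_0$ are both at least $T_0\nu$. By Chebyshev's inequality, each of the events
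\[
Q\le(1+\gamma_*/64)Nw,\qquad\hat p\ge(1-\gamma_*/64)p
\]
fails with probability at most $9\cdot64^2/T_0\le1/4$. These events do not involve the groups or marks. Given both, with probability at least $1/16$ some selection has
\[
\frac{\hat s}{\hat p}\le\frac sp\cdot\frac{(1-\gamma_*/16)(1+\gamma_*/64)}{1-\gamma_*/64}\le\frac sp\Big(1-\frac{\gamma_*}{32}\Big),
\]
by Lemma~\ref{lem:bins}, or trivially if $Q=0$. The derivative of $1/(1+x)$ is at most $-1/4$ on $[0,1]$, so \eqref{eq:gap} follows.

\emph{All classes.} Use a selection satisfying \eqref{eq:gap} for each class that has one, and nothing for the others. Let $g_k$ be the right side of \eqref{eq:gap}. The sum of $g_k$ over the successful classes is at most $\sum_kg_k$ and has mean at least $\frac1{32}\sum_kg_k$. It is therefore at least $\frac1{64}\sum_kg_k$ with probability at least $1/64$. By \eqref{eq:gain}, the theorem follows.
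\end{proof}

\subsection{Comparison with the earlier bound}

Write $n=Nm$ and, as in \cite{li}, identify the number $n_k$ of pixels of class $k$ with $np_k$. Whenever its denominator is positive, the class-$k$ error term of \cite[Theorem 1]{li} satisfies
\[
\frac{\sqrt{n-n_k}+\sqrt{n_k}\,\rho_{0k}/\rho_{k0}}{n_k\rho_{0k}/(4cF)-\sqrt{n-n_k}}
\ \ge\ \frac{4cF}{\sqrt m}\Big(\frac{\sqrt{1-p_k}}{\rho_{0k}\,p_k\sqrt N}+\frac1{\rho_{k0}\sqrt{Np_k}}\Big),
\]
where $F=C(\Theta)+\frac{\rho_{\max}}{4c}\sqrt{2m\log(2c/\eta)}$ and $C(\Theta)$ is an unspecified complexity measure.

This measure has to grow with $m$. Otherwise, with $p_k$, $\eta$ and the offsets fixed, the left side would tend as $m\to\infty$ to a quantity of order $N^{-1/2}$, whatever the complexity. But Theorem~\ref{thm:lower}, with one foreground class, $r_1=b_1=1$, unit offsets and $C_1=4N$, gives a constant gap for arbitrarily large $m$. We therefore read $c\,C(\Theta)$ as $\sqrt{mC_k}$, which counts each image as one independent observation.

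Consider one class with $p\le1/4$, equal offsets $\rho$, $D=C_1/\rho^2\ge4$, $r=3/4$ and fixed $\eta<1/64$. Table~\ref{tb:rates} gives the number of images that guarantees an error below a sufficiently small $\varepsilon$. Its last two rows follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}, since $\Delta_1(0)$ is of order $bD\log(e/p)/(Np)$. The lower bound in the second row holds even when $a=p$, that is, when the structure has the same size in every image. So without the filter the factor $1/p$ cannot be avoided, and with it this factor disappears.

\begin{table}[h]
\centering
\caption{Order of the number of images needed for error $\varepsilon$.}
\label{tb:rates}
\medskip
\begin{tabular}{|l||c|c|}
\hline
Guarantee & Images & Tight\\
\hline
Li, Yu and Zhang \cite{li} & $D/(p^2\varepsilon^2)$ & no\\
Theorem~\ref{thm:upper}, no filter & $D\log(e/p)/(p\,\varepsilon^2)$ & yes\\
Theorem~\ref{thm:upper}, filter at $b=9a\le1$ & $(a/p)\,D\log(e/p)/\varepsilon^2$ & yes\\
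\hline
\end{tabular}
\end{table}

\section{Conclusion}

We have determined the worst-case order of the gap between the empirical margin score and the true mIoU for rare classes with arbitrarily dependent pixels. For structures of stable size, the polynomial cost of pixel imbalance comes entirely from oversized false masks, and erasing them leaves a single logarithm. The results concern orders of magnitude: our constants are large and not optimized, and we have run no experiments. The lower bound applies to guarantees that are uniform over $\Theta_r$, under the frequency conditions of Theorem~\ref{thm:lower}. It does not exclude better behaviour of a particular training algorithm.

\begin{thebibliography}{99}\small
\bibitem{li} Z. Li, L. Yu, J. Zhang. Distribution-aware margin calibration for medical image segmentation. arXiv:2011.01462, 2020.
\bibitem{yu} L. Yu, Z. Li, M. Xu, Y. Gao, J. Luo, J. Zhang. Distribution-aware margin calibration for semantic segmentation in images. \emph{IJCV}, 2022. arXiv:2112.11554.
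\bibitem{cao} K. Cao, C. Wei, A. Gaidon, N. Arechiga, T. Ma. Learning imbalanced datasets with label-distribution-aware margin loss. \emph{NeurIPS}, 2019.
\bibitem{balancing} C. Cortes, A. Mao, M. Mohri, Y. Zhong. Balancing the scales: a theoretical and algorithmic framework for learning from imbalanced data. arXiv:2502.10381, 2025.
\bibitem{aghbalou} A. Aghbalou, F. Portier, A. Sabourin. Sharp error bounds for imbalanced classification: how many examples in the minority class? arXiv:2310.14826, 2023.
\bibitem{mao} A. Mao, M. Mohri, Y. Zhong. Principled algorithms for optimizing generalized metrics in binary classification. arXiv:2512.23133, 2025.
\bibitem{mohrizhong} M. Mohri, Y. Zhong. Principled algorithms for optimizing generalized metrics in multi-label learning. arXiv:2605.28767, 2026.
\bibitem{aucseg} B. Han et al. AUCSeg: AUC-oriented pixel-level long-tail semantic segmentation. arXiv:2409.20398, 2024.
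\bibitem{sizeinv} F. Li et al. Size-invariance matters: rethinking metrics and losses for imbalanced multi-object salient object detection. arXiv:2405.09782, 2024.
\bibitem{srebro} N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. \emph{NeurIPS}, 2010.
\bibitem{cms} C. Cortes, M. Mohri, A. T. Suresh. Relative deviation margin bounds. \emph{ICML}, 2021.
\bibitem{larsen} K. G. Larsen, N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.
\bibitem{gronlund} A. Gr{\o}nlund, L. Kamma, K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. \emph{ICML}, 2020.
\bibitem{sabato} S. Sabato, N. Tishby. Multi-instance learning with any hypothesis class. \emph{JMLR} 13, 2012.
\bibitem{kervadec} H. Kervadec et al. Constrained-CNN losses for weakly supervised segmentation. \emph{Medical Image Analysis} 54, 2019.
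\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{mnets} N. H. Mustafa, S. Ray. $\varepsilon$-Mnets: hitting geometric set systems with subsets. \emph{Discrete Comput. Geom.} 57, 2017.
\bibitem{dutta} K. Dutta, A. Ghosh, S. Moran. Uniform brackets, containers, and combinatorial Macbeath regions. \emph{ITCS}, 2022.
\bibitem{auer} P. Auer, R. Ortner. A new PAC bound for intersection-closed concept classes. \emph{Machine Learning} 66, 2007.
\bibitem{mohri} M. Mohri, A. Rostamizadeh, A. Talwalkar. \emph{Foundations of Machine Learning}, 2nd ed. MIT Press, 2018.
\bibitem{bousquet} O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris} 334, 2002.
\bibitem{klein} P. Klein, N. E. Young. On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. \emph{SIAM J. Comput.} 44, 2015.
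\bibitem{joag} K. Joag-Dev, F. Proschan. Negative association of random variables with applications. \emph{Ann. Statist.} 11, 1983.
\end{thebibliography}

\end{document}
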